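# GRADIENT FLOW IN OVERPARAMETERIZED DEEP EVIDENTIAL REGRESSION: ONE-CLASS MARGINS AND KERNEL DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Evidential Regression (DER) reports an evidence strength $\nu$ that its predictive distribution does not determine pointwise. Earlier work describes this ambiguity and architectures that remove it. We determine which evidence training selects. Our setting is gradient flow on the original regularized objective, with all four heads trained and with linearly independent features at the distinct training inputs.

For fixed features we obtain two laws, each valid from every initialization. Suppose first that every input carries conflicting labels, with no value reaching a two-thirds share. Then $\nu_t(x)=t^{-\max\{H(x),0\}+o(1)}$, where $H$ is the score of a one-class support vector machine (SVM). This exponent depends on neither the labels nor their number. At a support vector, the evidence is asymptotically *inversely* proportional to the number of observations times their mean absolute residual. Suppose instead that every input carries one label and the kernel is nonnegative. Then evidence grows as $t^{1/3}$, and the log epistemic variance is asymptotic to $-t/2$ times an unnormalized kernel density estimate, wherever that estimate is positive. For a Gaussian kernel, the two laws rank remote inputs in opposite orders.

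The SVM exponent extends to jointly trained homogeneous ReLU networks of any depth, with $H$ computed from the current features. This extension assumes that the feature Gram matrix stays uniformly positive definite and that the loss comes close to a nondegenerate infimum.

## 1 INTRODUCTION

A DER network (Amini et al., 2020) outputs a Normal-Inverse-Gamma prior at each input. Its parameter $\nu$ is read as a count of virtual observations, and it divides the predictive variance into aleatoric and epistemic parts. The likelihood sees $\nu$ only through a product with the prior scale $\beta$. Each predictive distribution therefore corresponds to a whole orbit of uncertainty reports.

Anonymous (2027) shows that softplus-affine heads on fixed features remove this ambiguity at the population level, under a density condition and unless both heads are constant. That paper also finds that reproducible evidence can be biased, and that the usual regularizer drives it close to zero. Thus a practical question remains after identifiability is settled: **what does the evidence of a trained network measure?**

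The minimizers of the objective cannot answer this question, because in the settings below there are none. The weights diverge, and the ranking of inputs by evidence depends on how they diverge. We compute this divergence for gradient flow with a positive regularization coefficient $\lambda$ and linearly independent training features.

Our contributions are:

- **Noisy labels give a one-class SVM.** For fixed features and sufficiently conflicting labels at every input, the decay exponent of the evidence is the positive part of a one-class SVM score. At training inputs we obtain the exact constant, $t\nu_t(x_i)\to a_i/(\lambda N_i\bar m_i)$. Here $a_i$ is the SVM dual weight, $N_i$ is the number of observations, and $\bar m_i$ is their limiting mean absolute residual (Theorem 3.1).
- **Memorized labels give a density estimate.** For fixed features, a nonnegative kernel and one label per input, the mean interpolates in finite time. The evidence then approaches an explicit profile, and the epistemic variance decays at a rate set by a kernel density estimate. Neither limit depends on the labels, the initialization or $\lambda$ (Theorem 3.2).
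- **Joint feature learning.** The SVM exponent persists for homogeneous trunks of any depth, under a uniform Gram-matrix bound and a nondegenerate small-loss condition (Theorem 3.3).

Section 2 sets up the problem and Section 3 states the theorems. Section 4 derives consequences for out-of-distribution ranking and cross-seed stability. Full proofs of the theorems are in Sections A–C.

## 2 PROBLEM AND PRIOR WORK

### 2.1 DER parameterization and training

Let $\phi$ map inputs into a Hilbert space, and let $s(z)=\log(1+e^z)$. Four linear readouts give
$$\gamma=\langle v_\gamma,\phi\rangle,\qquad b=\langle v_b,\phi\rangle,\qquad f=\langle w,\phi\rangle,\qquad g=\langle u,\phi\rangle.$$
The evidential outputs are $\gamma$, $\alpha=1+s(b)$, $\beta=s(f)$ and $\nu=s(g)$. For fixed features, a constant coordinate supplies biases. The fixed-feature model also covers linearized networks whose outputs share a scalar tangent kernel (Jacot et al., 2018).

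Put $Q=\beta(1+1/\nu)$ and $q=\log Q$. The predictive law is Student-$t$ with location $\gamma$, squared scale $Q/\alpha$ and $2\alpha$ degrees of freedom. The reported epistemic variance is $U=\beta/[\nu(\alpha-1)]$. It is a fraction $1/(1+\nu)$ of the predictive variance.

The data consist of distinct inputs $x_1,\dots,x_n$, with $N_i\ge1$ labels at $x_i$ and $N=\sum_iN_i$. Write $\mathbb E_i$ for the average over the labels at $x_i$. Set $\delta=\gamma-y$ and $m_i(\gamma)=\mathbb E_i|\delta|$. Up to a constant, the objective of Amini et al. is
$$\mathcal L=\sum_iN_i\ell_i,\qquad \ell_i=R_i(\gamma,\alpha,q)+2\lambda m_i(\gamma)\nu, \tag{1}$$
where the outputs in $\ell_i$ are evaluated at $x_i$, and
$$R_i=A(\alpha)+\frac q2+\Big(\alpha+\frac12\Big)\mathbb E_i\log\Big(1+\frac{\delta^2}{2Q}\Big)+\lambda\alpha m_i(\gamma),\qquad A(\alpha)=\log\frac{\Gamma(\alpha)}{\Gamma(\alpha+\frac12)}.$$
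We assume $\lambda>0$ throughout.

A *trajectory* is a locally absolutely continuous curve of weights satisfying $\dot\theta_t=-\nabla\mathcal L(\theta_t)$ for almost every $t\ge0$. Any value in $[-1,1]$ may serve as the derivative of $|\cdot|$ at zero. Almost everywhere,
$$\tfrac{d}{dt}\mathcal L(\theta_t)=-\|\dot\theta_t\|^2. \tag{2}$$
The kinks do not affect this identity, since a residual has zero derivative almost everywhere on its zero set.

### 2.2 Label regimes and the one-class score

We call the data **noisy** if, at every input, each label value accounts for less than $2/3$ of the labels. Two distinct labels per input suffice. We call the data **single-valued** if all labels at each input agree. This includes the usual case $N_i=1$.

The hard-margin one-class SVM (Schölkopf et al., 2001) is
$$\omega^\star=\arg\min\{\|\omega\|^2:\langle\omega,\phi(x_i)\rangle\ge1\text{ for all }i\},\qquad H(x)=\langle\omega^\star,\phi(x)\rangle. \tag{3}$$
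It depends on the data only through the set of inputs.

**Notation.** We write $\phi_i=\phi(x_i)$, $k(x,x')=\langle\phi(x),\phi(x')\rangle$, $K=(k(x_i,x_j))_{ij}$ and $z_+=\max\{z,0\}$. A subscript $i$ on an output means evaluation at $x_i$. When $K\succ0$, we have $H(x)=\sum_ia_ik(x,x_i)$ for the unique vector $a$ satisfying
$$a\ge0,\qquad Ka\ge\mathbf 1,\qquad a^\top(Ka-\mathbf 1)=0. \tag{4}$$
Inputs with $a_i>0$ are *support vectors*. Positive constants $c,C$ do not depend on time and may change between lines.

### 2.3 Prior work and our positioning

Table 1: Results on what determines DER's evidence. The last three rows concern gradient flow with $\lambda>0$.

| Work or result | Setting and conditions | Main conclusion |
|---|---|---|
| Meinert et al. (2023) | Pointwise loss; training experiments | The loss favors $\nu\to0$; evidence is linked empirically to convergence speed |
| Jürgens et al. (2024) | Unconstrained outputs | The predictive map is not injective |
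| Anonymous (2027) | Fixed features; density condition; heads not both constant | Population identifiability |
| Theorem 3.1 | Fixed independent features; noisy data | SVM exponent and exact constants at the data |
| Theorem 3.2 | Fixed independent features; $k\ge0$; single-valued data | Cube-root evidence and a density law |
| Theorem 3.3 | Homogeneous trunk; uniform Gram bound; regular noisy data; small excess loss | SVM exponent in the learned features |

**Interpretations of evidential outputs.** Bengs et al. (2023), Jürgens et al. (2024) and Shen et al. (2024) show that evidential objectives need not elicit faithful epistemic uncertainty. Wang (2026a; 2026b) selects a point on the orbit through a hierarchical prior or an additional measurement.

The closest work is Meinert et al. (2023). They observe that the regularizer sends $\nu$ toward zero along a valley of constant predictive scale. From experiments with Adam, they argue that early residuals largely determine the resulting evidence. We derive the motion along that valley, including its effect on unseen inputs. In our fixed-feature setting, the limiting exponent retains no memory of early residuals. We know of no earlier limit theorem for the evidence profile selected by (1).

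**Implicit bias.** Exponential-tailed classification losses select maximum-margin directions in linear models (Soudry et al., 2018). Related results hold for homogeneous and nearly homogeneous networks (Lyu & Li, 2020; Cai et al., 2025). Polynomial tails select other directions (Nacson et al., 2019; Ji et al., 2020). These results motivate ours but do not apply to (1), which couples an exponential tail to a nonconvex regression problem with finite targets.

Our joint-training proof adapts the normalized-margin argument of Lyu and Li and uses layer balancing (Du et al., 2018). The additional work is to control the regression heads. The Lyapunov function in Section A is the classical one for Lotka–Volterra systems (Goh, 1977).

## 3 THEORY

### 3.1 Noisy labels

**Theorem 3.1** (One-class law). *Assume fixed features, $K\succ0$ and noisy data. Along every trajectory, from any initialization:*

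*(a) At each training input, $(\gamma,\alpha,Q)$ converges to a point of $\mathbb R\times[1,\infty)\times(0,\infty)$.*

*(b) With $\bar m_i=\lim_t m_i(\gamma_t(x_i))>0$,*
$$t\,\nu_t(x_i)\longrightarrow\frac{a_i}{\lambda N_i\bar m_i}.$$

*(c) At every input $x$, both $f_t(x)/\log t$ and $g_t(x)/\log t$ converge to $-H(x)$. In particular,*
$$\nu_t(x)=t^{-H(x)_++o(1)}.$$

*Proof sketch.* The predictive parameters remain bounded. A transcendence argument shows that they have only countably many possible limit points, so they converge. As $\nu$ vanishes, the likelihood forces on $f$ and $g$ cancel in $f+g$ to the required order. In logarithmic time, the remaining motion is a perturbed Lotka–Volterra system whose attracting equilibrium is (4). The full proof is in Section A. □

A count of virtual observations should increase with the number of real ones. Part (b) gives the opposite dependence. For example, if the labels at $x_i$ take two equally frequent values, then $\bar m_i$ is half their distance (Section A). Duplicating those observations halves the limit of $t\nu_t(x_i)$.

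### 3.2 Memorized labels

Define the unnormalized density estimate $\mathrm{KDE}(x)=\sum_iN_ik(x,x_i)$.

**Theorem 3.2** (Density law). *Assume fixed features, $K\succ0$, $k\ge0$ and single-valued data. Along every trajectory, from any initialization, $\gamma$ interpolates the labels from some finite time onward. At every $x$ with $\mathrm{KDE}(x)>0$,*
$$\frac{\nu_t(x)}{t^{1/3}}\longrightarrow\psi(x),\qquad \frac{\log U_t(x)}{t}\longrightarrow-\frac12\mathrm{KDE}(x).$$
*Here $\psi$ is the unique function that is positive at the training inputs and satisfies*
$$\psi(x)=\frac32\sum_i\frac{N_i\,k(x,x_i)}{\psi(x_i)^2}. \tag{5}$$

*Proof sketch.* The absolute-value penalty eliminates the residuals in finite time. The other three heads then decouple. Their gradients have constant, inverse-linear and inverse-square tails, which determine their growth. The full proof is in Section B. □

For orthonormal training features, the two theorems give
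$$\nu_t(x_i)\sim\frac1{\lambda\bar m_iN_it}\quad\text{(noisy)},\qquad \nu_t(x_i)\sim\Big(\frac{3N_it}2\Big)^{1/3}\quad\text{(single-valued)}.$$
At the training inputs, the epistemic share of the variance therefore tends to one when the labels conflict, and to zero when each label is seen once.

### 3.3 Jointly trained trunks

Now let the features $\phi_\vartheta(x)\in\mathbb R^p$ be trained with the heads. We call the trunk *homogeneous* if, for each $x$, it is locally Lipschitz, semialgebraic and positively homogeneous of degree $D\ge1$ in $\vartheta$. A ReLU trunk with $D$ layers and biases only in its first layer is an example.

Trajectories may use any Clarke Jacobian $J$ of the trunk. We use two standard facts about these Jacobians. They satisfy the chain rule almost everywhere along absolutely continuous curves (Bolte & Pauwels, 2021), so (2) holds. They also satisfy Euler's identity $J\vartheta=D\phi_\vartheta$ (Lyu & Li, 2020).

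**Definition 3.1** (Regular data). Noisy data are *regular* if each $R_i$ has a unique minimizer on $\mathbb R\times[1,\infty)\times\mathbb R$, at which $\alpha>1$, $\gamma$ is not a label, and the Hessian is positive definite. We write $\mathcal L_*=\sum_iN_i\min R_i$.

For example, the data are regular if each input has two equally frequent label values whose half-distance $m$ satisfies $\lambda m<2-\log6\approx0.208$ (Section C).

**Theorem 3.3** (One-class law under joint training). *For regular data there is an $\varepsilon_0>0$, depending only on the labels and $\lambda$, with the following property. Consider a trajectory of a homogeneous trunk and its four heads. Suppose that for some $t_0$ and $\kappa>0$,*
$$\mathcal L(\theta_{t_0})\le\mathcal L_*+\varepsilon_0,\qquad K_t\succeq\kappa I\quad\text{for all }t\ge t_0.$$
*Let $H_t$ be the score (3) of the features at time $t$. Then, at every input $x$,*
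$$\frac{g_t(x)}{\log t}+H_t(x)\longrightarrow0,\qquad\text{and hence}\qquad \nu_t(x)=t^{-H_t(x)_++o(1)}.$$

*Proof sketch.* Times at which the regression error is significant contribute only finite path length. At the remaining times, the excess loss behaves like an exponential loss. We compare the velocity with a rescaling that increases evidence margins while preserving the regression outputs. This forces the evidence readout to satisfy the SVM optimality conditions in the limit. The full proof is in Section C. □

The Gram condition concerns *unnormalized* features. It allows them to grow without bound and to lose rank after normalization.

For a linear trunk $Wx$ on linearly independent inputs, the condition can be checked at initialization. If $V$ is the readout matrix, then $WW^\top-V^\top V$ is conserved. It therefore suffices that $W_0$ is injective with $\sigma_{\min}(W_0)>\|V_0\|$.

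## 4 CONSEQUENCES

### 4.1 Out-of-distribution ranking

**Corollary 4.1** (Ranking reversal). *Assume fixed features, $K\succ0$, $k\ge0$ and $k(x_i,x_i)=1$. Let $x$ be remote from the data, in the sense that $0<\max_ik(x,x_i)<1/N$.*

*(a) For noisy data, $\nu_t(x)/\max_i\nu_t(x_i)\to\infty$.*

*(b) For single-valued data, eventually $\nu_t(x)<\min_i\nu_t(x_i)$, and $U_t(x)/\max_iU_t(x_i)\to\infty$.*

*(c) Fix a Gaussian kernel, noisy data, an initialization and a sufficiently large $T$. Move the $N$ observations to distinct inputs sufficiently close to their original ones. On the resulting data, $x$ has more evidence than every training input at time $T$, and less than every training input at all sufficiently late times.*

*Proof.* (a) If $a_i>0$, then $a_i\le(Ka)_i=1$. Hence $0\le H(x)<1\le H(x_i)$, and Theorem 3.1(c) applies.

(b) Let $\psi_0=\min_i\psi(x_i)$. The diagonal terms of (5) give $\psi_0^3\ge3/2$, so $\psi(x)<\frac32\psi_0^{-2}\le\psi_0$. Also $\mathrm{KDE}(x)<1\le\mathrm{KDE}(x_i)$. Apply Theorem 3.2.

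(c) Gaussian Gram matrices of distinct points are positive definite, so (b) gives the late-time claim. For time $T$, note that each example's loss is the maximum of two smooth functions of its preactivations $z$. On bounded sets its subgradients $\zeta$ are therefore bounded and satisfy $\langle\zeta-\zeta',z-z'\rangle\ge-C|z-z'|^2$.

If each feature moves by at most $\varepsilon\le1$, the original and perturbed trajectories thus satisfy
$$\tfrac d{dt}\|\theta-\theta'\|^2\le C\|\theta-\theta'\|^2+C\varepsilon$$
on $[0,T]$, as long as they stay within distance one. Grönwall's inequality transfers the strict ordering in (a) when $\varepsilon$ is small. □

Part (c) shows that the inverted ranking does not require exact replicates. It can occur arbitrarily late in training on data with one label per input.

**ReLU features.** Suppose $\phi$ is one fixed layer of ReLU units, under the hypotheses of Theorem 3.1. Then $\omega^\star=\sum_ia_i\phi_i$ has nonnegative coordinates, so $H$ is convex. It grows linearly along any ray on which a unit that is active at a support vector grows. This gives a mechanism for the familiar rise of $1/\sqrt\nu$ outside the training range.

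Convexity also means that the exponent in a gap between two inputs never exceeds the larger of their exponents. Foong et al. (2020) found a related convexity obstruction for approximate Bayesian networks.

### 4.2 Cross-seed stability

Anonymous (2027) evaluates evidence through its coefficient of variation (CV) across seeds. Theorem 3.1 gives the CV of the limiting profile exactly.

**Corollary 4.2** (Limiting seed variation). *Assume fixed features in $\mathbb R^p$, $K\succ0$, two distinct labels per input, and $a_i>0$ for all $i$. Initialize $u_0\sim\mathcal N(0,\sigma^2I)$. Wherever $H(x)>0$, the quantity $t^{H(x)}\nu_t(x)$ converges to a lognormal variable with CV*
$$\sqrt{e^{\sigma^2V(x)}-1},\qquad V(x)=k(x,x)-k_x^\top K^{-1}k_x,\qquad k_x=(k(x,x_i))_i.$$

*Proof.* Let $\phi^\perp(x)$ be the component of $\phi(x)$ orthogonal to the training features, so that $\|\phi^\perp(x)\|^2=V(x)$. Since $u$ moves only within their span,
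$$g_t(x)=\langle u_0,\phi^\perp(x)\rangle+\sum_i(K^{-1}k_x)_i\,g_t(x_i).$$
By Theorem 3.1(b), each $g_t(x_i)+\log t$ has a deterministic limit. Since $Ka=\mathbf 1$, the coefficients $(K^{-1}k_x)_i$ sum to $H(x)$. The limit of $t^{H(x)}\nu_t(x)$ is thus a positive constant times $e^{\langle u_0,\phi^\perp(x)\rangle}$. □

In this setting the limiting evidence is perfectly reproducible at the data, yet it obeys the inverse-count law. Its variation elsewhere is governed by $V$, the noiseless Gaussian-process posterior variance. The same mechanism links random initialization to Bayesian variance in kernel-regime ensembles (see Zanger et al., 2026).

## 5 CONCLUSION

For gradient flow on the regularized objective with fixed independent features, DER's long-run uncertainty has an explicit form in two label regimes. Noisy labels produce a one-class SVM exponent and an inverse dependence on sample counts. Single-valued labels and a nonnegative kernel produce a density score. Both leading profiles are determined by the inputs alone. The first persists under homogeneous feature learning, subject to the conditions of Theorem 3.3.

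**Limitations and open questions.** The results are asymptotic, and we report no experiments. They do not cover Adam, minibatch noise, weight decay, positive output floors or $\lambda=0$. Linearly dependent features and data that mix the two label regimes remain open. In Theorem 3.3, the Gram bound is a hypothesis on the trajectory, and the learned features may themselves depend on the labels. We do not prove a joint-training version of the density law.

## A FULL PROOFS: NOISY LABELS

**Derivatives.** Let $\rho_i=\partial_qR_i$. The derivatives of $q$ with respect to $f$ and $g$ are
$$q_f=\frac{1-e^{-\beta}}{\beta},\qquad q_g=-\frac{1-e^{-\nu}}{\nu(1+\nu)}.$$
Both have absolute value at most one, and
$$\partial_f\ell_i=\rho_iq_f,\qquad \partial_g\ell_i=\rho_iq_g+2\lambda m_i(1-e^{-\nu}),\qquad \partial_b\ell_i=(1-e^{1-\alpha})\partial_\alpha R_i. \tag{6}$$

Define
$$h=-\frac{f+g}2,\qquad \xi_i=N_i(\partial_f\ell_i+\partial_g\ell_i).$$
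Thus $\xi_i=-\partial\mathcal L/\partial h_i$ when $f_i-g_i$ is held fixed.

Suppose the data are noisy, $q$ is bounded and $\nu$ is small. Then $m_i\ge c$ and $\beta=Q\nu/(1+\nu)=O(\nu)$, so $q_f+q_g=O(\nu)$. Using $s^{-1}(z)=\log z+O(z)$ as $z\downarrow0$, we obtain
$$f-g=q+O(\nu),\qquad h=-\log\nu-\frac q2+O(\nu),\qquad \xi_i=2\lambda N_im_i\nu_i\big(1+O(|\rho_i|+\nu_i)\big). \tag{7}$$

**Lemma A.1** (Coercivity). *For noisy data and all $\alpha\ge1$, $\nu\ge0$, we have $\ell_i\ge c(|\gamma|+\alpha+|q|+\nu)-C$.*

*Proof.* Let $d_0$ be half the smallest gap between distinct labels at $x_i$. There is a $\pi_0>1/3$ such that, for every $\gamma$, at least a fraction $\pi_0$ of the labels have $|\delta|\ge d_0$. The terms involving $q$ are therefore at least
$$\frac q2+\frac{3\pi_0}2\log\Big(1+\frac{d_0^2e^{-q}}2\Big)\ge c|q|-C.$$
Log-convexity of $\Gamma$ gives $A(\alpha)\ge-\frac12\log\alpha$. Since $m_i(\gamma)\ge c(1+|\gamma|)$, the remaining terms are at least $c(|\gamma|+\alpha+\nu)-C$. □

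**Proof of Theorem 3.1.**

*Step 1: equations for limit points.* By (2) and Lemma A.1, $(\gamma,\alpha,q,\nu)$ is bounded at each training input. All derivatives of $\ell_i$ with respect to preactivations are then bounded. Hence there is no finite-time blow-up, and these four quantities are Lipschitz in time.

Since $K\succ0$, identity (2) shows that the same derivatives are square integrable in time. We have $\beta\le Q\le C$, so $q_f\ge c$. By (6), both $\rho_i$ and $1-e^{-\nu_i}$ are square integrable.

A Lipschitz curve spends infinite time in every neighborhood of each of its limit points. So a function that is continuous near a limit point, and square integrable along the curve, vanishes there. Every limit point at $x_i$ therefore has $\nu=0$ and satisfies
$$(2\alpha+1)\,\mathbb E_i\frac{\delta^2}{2Q+\delta^2}=1, \tag{8}$$
$$\gamma\text{ is a label},\quad\text{or}\quad(2\alpha+1)\,\mathbb E_i\frac{\delta}{2Q+\delta^2}=-\lambda\alpha m_i'(\gamma), \tag{9}$$
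$$\alpha=1,\quad\text{or}\quad-A'(\alpha)=\mathbb E_i\log\Big(1+\frac{\delta^2}{2Q}\Big)+\lambda m_i(\gamma). \tag{10}$$
In particular, $\nu_i\to0$ and $\rho_i\to0$.

The signs in (9) also force $\gamma$ to lie between the extreme labels. For two equally frequent values, $m_i$ equals half their distance throughout that interval.

*Step 2: convergence of the predictive parameters.* We show that (8)–(10) have only countably many solutions.

Fix $\alpha\ge1$. As $Q$ increases from zero to infinity, the left side of (8) decreases from a value greater than one to zero, with strictly negative derivative. Thus (8) defines a real-analytic function $Q(\gamma)$ on $\mathbb R$.

After this substitution, the left side of the equation in (9) is analytic in $\gamma$. It is positive to the right of all labels and negative to their left, so it is nonconstant. Since $m_i'$ takes finitely many values, (8)–(9) have a discrete solution set for each $\alpha$.

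The full solution set of (8)–(9) is semialgebraic in $(\alpha,\gamma,Q)$. A semialgebraic set with discrete fibers over one coordinate is a finite union of points and graphs of analytic algebraic functions over open intervals (Bochnak et al., 1998). Subdivide these graphs so that $m_i(\gamma(\alpha))$ is also analytic and algebraic on each.

Suppose (10) held at uncountably many points of one graph. Its second alternative would then hold identically there, by analyticity. Differentiating it would show that $A''$ is an algebraic function of $\alpha$. But $A''$ is meromorphic on $\mathbb C$ with a pole at every nonpositive integer, whereas an algebraic function has finitely many poles.

The solution set is therefore countable. The limit set of a bounded continuous curve is connected, so it is a single point. This proves (a).

*Step 3: motion along the orbit.* The readout equations give
$$\dot h_t(x)=\frac12\sum_i\xi_ik(x,x_i). \tag{11}$$
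Let $\bar Q_i$ be the limit of $Q_i$, and put $B_i=\lambda N_i\bar m_i\bar Q_i^{-1/2}$. By (7),
$$\xi_i/2=(1+\epsilon_i(t))B_ie^{-h_i},\qquad \epsilon_i(t)\to0.$$
Set $\tau=\log t$ and $Z_i=tB_ie^{-h_i}$. Then
$$\frac{d\log Z_i}{d\tau}=1-\sum_jK_{ij}(1+\epsilon_j)Z_j.$$

Consider the nonnegative function
$$\mathcal V=\sum_i\Big(Z_i-a_i-a_i\log\frac{Z_i}{a_i}\Big),$$
where the summand is $Z_i$ if $a_i=0$. Its derivative is
$$\frac{d\mathcal V}{d\tau}=(Z-a)^\top(\mathbf 1-Ka)-(Z-a)^\top K(Z-a)-(Z-a)^\top K\operatorname{diag}(\epsilon)Z.$$
The first term is nonpositive by (4). Using $|Z|\le|Z-a|+|a|$ in the last term gives, for large $\tau$,
$$d\mathcal V/d\tau\le-c|Z-a|^2+C|\epsilon|^2.$$
Whenever $\mathcal V$ exceeds a fixed positive level, $|Z-a|$ is bounded below. So $\mathcal V$ eventually falls below every positive level and stays there. Hence $Z\to a$, and $t\xi_i/2\to a_i$. Together with (7), this proves (b).

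*Step 4: other inputs.* Integrating (11) gives $h_t(x)/\log t\to H(x)$. The vector $w-u$ moves within a translate of the span of the $\phi_i$. Its inner products with them converge by (7), so $w-u$ converges. Thus $f_t(x)$ and $g_t(x)$ both equal $-h_t(x)+O(1)$. Since $\log s(z)=\min\{z,0\}+O(\log(2+|z|))$, part (c) follows. □

## B FULL PROOFS: MEMORIZED LABELS

**Lemma B.1** (Power tails). *Let $K\succ0$ have nonnegative entries, and let $j\in\{1,2\}$. Let $\varphi:\mathbb R\to(0,\infty)$ be continuous, with $\varphi(z)\sim\frac12z^{-j}$ as $z\to\infty$. If $\dot z_i=\sum_lK_{il}N_l\varphi(z_l)$, then $t^{-1/(j+1)}z$ converges to the unique positive solution of*
$$\bar z_i=\frac{j+1}2\sum_lK_{il}N_l\bar z_l^{-j}.$$

*Proof.* For $j=1$, this equation characterizes stationary points of $\frac12z^\top K^{-1}z-\sum_iN_i\log z_i$. For $j=2$, use $\frac12z^\top K^{-1}z+\frac32\sum_iN_i/z_i$. Both functions are strictly convex on the positive orthant and diverge at its boundary and at infinity. So $\bar z$ exists and is unique.

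Since $\dot z_i\ge K_{ii}N_i\varphi(z_i)$, every $z_i$ tends to infinity. Thus $\varphi(z_i)=\frac12(1+\epsilon_i)z_i^{-j}$ with $\epsilon_i\to0$. Put $Z=t^{-1/(j+1)}z$, $\tau=\log t$ and $\mathcal V=\frac12(Z-\bar z)^\top K^{-1}(Z-\bar z)$. Then
$$\frac{d\mathcal V}{d\tau}=-\frac{2\mathcal V}{j+1}+\frac12\sum_iN_i(Z_i-\bar z_i)\Big[(1+\epsilon_i)(Z_i^{-j}-\bar z_i^{-j})+\epsilon_i\bar z_i^{-j}\Big].$$
The first term in each bracket makes a nonpositive contribution. Hence $d\mathcal V/d\tau\le-2\mathcal V/(j+1)+o(1)\sqrt{\mathcal V}$, which forces $\mathcal V\to0$. □

**Proof of Theorem 3.2.** Let $\delta$ now denote the vector of residuals at the $n$ inputs. It satisfies $\dot\delta=-K\zeta$, where
$$\zeta_i=N_i\Big[\frac{(2\alpha_i+1)\delta_i}{2Q_i+\delta_i^2}+\lambda(2\nu_i+\alpha_i)\operatorname{sign}\delta_i\Big].$$
For $\mathcal V=\frac12\delta^\top K^{-1}\delta$ we obtain
$$\dot{\mathcal V}=-\delta^\top\zeta\le-\lambda\|\delta\|_1\le-c\sqrt{\mathcal V}.$$
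The residuals are therefore bounded. By (6), the gradients of the other heads then grow at most linearly in the weights, which excludes blow-up. The inequality also shows that $\delta$ reaches zero in finite time and stays there.

From that time, $m_i=0$ and $\rho_i=1/2$. The three remaining heads evolve independently, with
$$-\partial_g\ell_i=\frac{1-e^{-\nu_i}}{2\nu_i(1+\nu_i)},\qquad-\partial_b\ell_i=-A'(\alpha_i)s'(b_i),\qquad-\partial_f\ell_i=-\frac{1-e^{-\beta_i}}{2\beta_i}.$$

The first expression is positive and asymptotic to $1/(2g_i^2)$. Lemma B.1 gives $g_i/t^{1/3}\to\psi(x_i)$. At any input,
$$t^{2/3}\dot g_t(x)\longrightarrow\frac12\sum_iN_ik(x,x_i)\psi(x_i)^{-2},$$
so $g_t(x)/t^{1/3}\to\psi(x)$. If $\mathrm{KDE}(x)>0$, this limit is positive and $\nu_t(x)\sim g_t(x)$.

The second expression is positive and asymptotic to $1/(2b_i)$. The same argument with $j=1$ gives $\alpha_t(x)-1\asymp t^{1/2}$.

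Finally, $\dot f_i\le-\frac12K_{ii}N_iq_f(f_i)$, so every $f_i\to-\infty$ and $q_f(f_i)\to1$. Therefore $f_t(x)/t\to-\mathrm{KDE}(x)/2$. Since $\log U_t(x)=f_t(x)+O(\log t)$, the theorem follows. □

## C FULL PROOFS: JOINT TRAINING

**Proof of Theorem 3.3.** Split the excess loss as $\mathcal E=\mathcal L-\mathcal L_*=\mathcal R+\mathcal P$, where
$$\mathcal R=\sum_iN_i(R_i-\min R_i),\qquad \mathcal P=\sum_i\mathcal P_i,\qquad \mathcal P_i=2\lambda N_im_i\nu_i.$$
Make the orthogonal change of readout coordinates
$$\omega=-\frac{w+u}{\sqrt2},\qquad v=\Big(v_\gamma,\ v_b,\ \frac{w-u}{\sqrt2}\Big).$$
Then $\theta=(\vartheta,\omega,v)$ and $h_i=\langle\omega,\phi_i\rangle/\sqrt2$. Let $z_i=v\phi_i\in\mathbb R^3$ and $\mu_i=\partial\mathcal L/\partial z_i$. The readouts satisfy
$$\dot\omega=\frac1{\sqrt2}\sum_i\xi_i\phi_i,\qquad \dot v=-\sum_i\mu_i\phi_i^\top. \tag{12}$$

*Step 1: decay of the excess loss.* By Lemma A.1 and regularity, we can choose $\varepsilon_0$ so that $\mathcal E\le\varepsilon_0$ confines each predictive triple to a small neighborhood of its minimizer. There $\sum_i|\nabla R_i|^2\asymp\mathcal R$, and $\nu_i\le C\mathcal P$. Equations (6) and (7) give
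$$|z|\le C,\qquad h_i=\log\frac1{\mathcal P_i}+O(1),\qquad \xi_i=\mathcal P_i\big(1+O(\sqrt{\mathcal E})\big),\qquad |\mu|\ge c\sqrt{\mathcal R}-C\mathcal P. \tag{13}$$
Shrink $\varepsilon_0$ so that $\xi_i\ge\mathcal P_i/2$.

The Gram bound and (12) give $\|\dot\theta\|\ge c(|\mu|+|\xi|)$, and hence
$$\|\dot\theta\|\ge c(\sqrt{\mathcal R}+\mathcal P)\ge c\,\mathcal E. \tag{14}$$
By (2), $\mathcal E\le C/t$. From now on we consider only sufficiently large times.

*Step 2: good and bad times.* Put $M=\log(1/\mathcal E)$, $r=\|\omega\|$ and $S=\sum_i\xi_ih_i>0$. The entropy of the weights $\mathcal P_i/\mathcal P$ is at most $\log n$. So (13) yields
$$S=\mathcal P\big(\log(1/\mathcal P)+O(1)\big)\big(1+O(\sqrt{\mathcal E})\big)\le C\mathcal EM. \tag{15}$$

Call a time *good* if $\mathcal R\le\mathcal E^{3/2}$, and *bad* otherwise. At bad times, (14) gives $\|\dot\theta\|\ge c\mathcal E^{3/4}$. Therefore
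$$\int_{\rm bad}\|\dot\theta\|\,dt\le C\int(-\dot{\mathcal E})\,\mathcal E^{-3/4}dt<\infty. \tag{16}$$

At good times, $\min_ih_i=M+O(1)$ and $S=\mathcal E(M+O(1))$. Choose $C_0$ so that $\widetilde M=M-C_0$ satisfies $S\ge\mathcal E\widetilde M$ at those times. The function $\widetilde M$ is nondecreasing, and at good times
$$\frac d{dt}\log\widetilde M=\frac{\|\dot\theta\|^2}{\mathcal E\widetilde M}\ge\frac{\|\dot\theta\|^2}S. \tag{17}$$

*Step 3: the regression readouts are of lower order.* Equation (12) and Euler's identity give
$$\frac d{dt}\frac{r^2}2=S,\qquad \frac d{dt}\frac{\|v\|^2}2=-\langle\mu,z\rangle,\qquad \frac d{dt}\frac{\|\vartheta\|^2}2=D\big(S-\langle\mu,z\rangle\big). \tag{18}$$
Thus $\|\vartheta\|^2=D(r^2+\|v\|^2)+O(1)$. With $L=D+1$, homogeneity gives
$$M\le h_1+C\le C(1+r+\|v\|)^L,$$
so $r+\|v\|\to\infty$.

By Cauchy–Schwarz, (17) and $\int S\le r^2/2$, the path length accumulated at good times is at most $Cr\sqrt{\log M}$. Also $|\langle\mu,z\rangle|\le C\|\dot\theta\|$. Adding (16), we find
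$$\|v\|^2\le C+Cr\sqrt{\log(2+r+\|v\|)}.$$
This excludes $\|v\|\ge r$ at large times. Consequently,
$$r\to\infty,\qquad \|v\|^2=O(r^{3/2}),\qquad M=O(r^L).$$

*Step 4: alignment.* Let $\Delta=(\vartheta,\omega,-Dv)$. This direction generates a rescaling that preserves every $z_i$. By (18) and Step 3,
$$\langle\dot\theta,\Delta\rangle=LS,\qquad \|\Delta\|^2=Lr^2\big(1+O(r^{-1/2})\big).$$
Let $\chi$ be the acute angle between $\dot\theta$ and $\Delta$. Then
$$\|\dot\theta\|^2=\frac{L^2S^2}{\|\Delta\|^2}(1+\tan^2\chi),\qquad \frac d{dt}\log r=\frac S{r^2}. \tag{19}$$
Combining (17) and (19), and using $L\ge2$, gives
$$\frac d{dt}\log\frac{\widetilde M}{r^L}\ge\big(\mathbf 1_{\rm good}\tan^2\chi-Cr^{-1/2}\big)\frac d{dt}\log r-L\,\mathbf 1_{\rm bad}\frac{\|\dot\theta\|}r.$$
Both negative terms are integrable, by monotonicity of $r$ and by (16). The logarithm on the left is bounded above by Step 3. It therefore converges, and
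$$M/r^L\to\eta\in(0,\infty),\qquad \int_{\rm good}\tan^2\chi\;d\log r<\infty. \tag{20}$$

*Step 5: every limit direction solves the SVM.* Take any $t_j\to\infty$ along which $(\vartheta,\omega)/r\to(\bar\vartheta,\bar\omega)$. Choose positive $\epsilon_j\to0$ so that $\epsilon_j^2$ bounds the tails after $t_j$ of the integrals in (16) and (20). Consider the time window starting at $t_j$ over which $\log r$ increases by $\epsilon_j$.

Bad times account for at most $\epsilon_j^2$ of that increase. For large $j$, the window thus contains a good time $t_j'$ at which the differential identities hold and $\tan^2\chi\le2\epsilon_j$. By (19), over the whole window,
$$\int\frac{\|\dot\theta\|}r\,dt\le\epsilon_j^2+C\int_{\rm good}(1+\tan^2\chi)\,d\log r=O(\epsilon_j).$$
Since $\|\frac d{dt}(\theta/r)\|\le C\|\dot\theta\|/r$, the normalized weights have the same limit along $t_j'$. Along these times $\chi\to0$, so $\dot\omega/\|\dot\omega\|\to\bar\omega$.

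Write $\bar\phi_i=\phi_{\bar\vartheta}(x_i)$. At good times $\min_ih_i=M+O(1)$, so
$$\min_i\langle\bar\omega,\bar\phi_i\rangle=\sqrt2\,\eta.$$
Pass to a subsequence of $t_j'$ along which $\xi_i/\sum_l\xi_l\to\pi_i$. Since $\xi_i\asymp e^{-h_i}$, only inputs attaining this minimum can have $\pi_i>0$.

The vector $\sum_i\pi_i\bar\phi_i$ has positive inner product with $\bar\omega$, so it is nonzero. By (12), it is a positive multiple of $\bar\omega$. Hence $\bar\omega/(\sqrt2\eta)$ is feasible for (3) and is a nonnegative combination of the features with active constraints. It is therefore the SVM solution for $\phi_{\bar\vartheta}$.

The SVM solution equals $P/\|P\|^2$, where $P$ is the least-norm point in the convex hull of the training features. It depends continuously on those features whenever $P\ne0$. Its score is unchanged by rescaling the feature map. Thus, for every $x$,
$$\lim_jH_{t_j}(x)=\frac{\langle\bar\omega,\phi_{\bar\vartheta}(x)\rangle}{\sqrt2\eta}=\lim_j\frac{h_{t_j}(x)}{M(t_j)}.$$
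Every sequence of times tending to infinity has a subsequence of this kind. So $H_t(x)$ is bounded and $h_t(x)/M-H_t(x)\to0$. Moreover, $|g_t(x)+h_t(x)|\le C\|v\|r^D=o(M)$.

*Step 6: the time scale.* Step 1 gives $M\ge\log t-C$. Conversely, fix $0<\epsilon<1/2$. By (15), (18) and (20), eventually $r\dot r\le e^{-(1-\epsilon)\eta r^L}$. Hence $e^{(1-2\epsilon)\eta r^L}$ has bounded derivative, so $\limsup M/\log t\le(1-2\epsilon)^{-1}$. Letting $\epsilon\downarrow0$ gives $M\sim\log t$, which completes the proof. □

**Regularity for two label values.** Let the labels be $\pm m$ with equal frequency. For $|\gamma|\ge m$, every subgradient of $R_i$ in $\gamma$ has the sign of $\gamma$. A minimizer therefore has $|\gamma|<m$.

In that range, (9) reads $\gamma(2Q-m^2+\gamma^2)=0$. If the second factor vanished, (8) would give $\alpha=1/2$. So $\gamma=0$, and (8) gives $Q=\alpha m^2$. Along this curve, $\partial_\gamma^2R_i$ and $\partial_q^2R_i$ are positive, and the mixed derivatives involving $\gamma$ vanish.

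The derivative of $R_i$ along the curve is
$$\Lambda(\alpha+\tfrac12)-\Lambda(\alpha)+\lambda m,\qquad \Lambda(z)=\log z-\Gamma'(z)/\Gamma(z).$$
Its own derivative is positive, since $\Lambda$ is strictly convex by Binet's formula. It equals $\log6-2+\lambda m$ at $\alpha=1$ and tends to $\lambda m$ at infinity. If $\lambda m<2-\log6$, the minimizer is therefore unique, has $\alpha>1$, and has a positive definite Hessian. □
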